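# Learning Capacity and Symmetry of Nonpositively Curved Targets with a Compact Quotient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a Riemannian covering space of a closed manifold of nonpositive sectional curvature. We prove that geodesic regression into $X$, with squared geodesic loss, has finite pseudodimension if and only if $X$ is a simply connected symmetric space. If $X$ is simply connected but not symmetric, the fat-shattering dimension is infinite at every margin. The same classification holds for totally geodesic maps from any connected domain carrying a nonconstant affine function. The proof extracts the norms of stable Jacobi fields from the loss class. A rigidity theorem for matrix cocycles of finite pseudodimension then forces the curvature tensor to be parallel. No analyticity is assumed, but the hypothesis of a compact quotient cannot be dropped.

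## 1 The capacity question for nonpositively curved targets

In a report on joint work with Steinke and Schölkopf, Hein [1] posed the problem of deciding when the totally geodesic maps between two Riemannian manifolds have finite capacity. These maps form the null space of the regularizer in [2]. When the domain is an interval they are the models of geodesic regression [3], the Riemannian counterpart of fitting a straight line. Ferudun [4] settled the problem for circle targets, where infinite capacity comes from winding, and left other targets open.

Winding is impossible in a Hadamard manifold, that is, a complete simply connected manifold of nonpositive curvature. There two points determine a geodesic, and the loss is convex along it. One might therefore expect geodesic regression to have finite capacity, as linear regression does. We show that, in the presence of a compact quotient, this happens only for symmetric spaces.

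All manifolds are smooth, connected, of positive dimension, and without boundary. Geodesics have arbitrary constant speed. Following [4], put

$$\mathcal L(M,X)=\{(p,y)\mapsto d(F(p),y)^2 : F:M\to X,\ \nabla dF=0\}.$$

A real function class *pseudoshatters* $z_1,\dots,z_m$ if there are thresholds $r_i$ such that each $\sigma\in\{\pm1\}^m$ has a witness $f_\sigma$ in the class with $\sigma_i(f_\sigma(z_i)-r_i)>0$ for all $i$. Requiring these quantities to be at least $\gamma>0$ defines *$\gamma$-fat shattering*. The suprema of the possible $m$ are $\operatorname{Pdim}$ and $\operatorname{fat}_\gamma$. Equivalently, $\operatorname{Pdim}$ is the VC dimension of the sets $\{(z,r):f(z)>r\}$.

A function $f:M\to\mathbb R$ is *affine* if $\nabla df=0$. Intervals and Euclidean domains carry nonconstant affine functions.

**Theorem 1 (Capacity rigidity).** *Let $X$ be a Riemannian covering space of a closed manifold of nonpositive sectional curvature. Let $M$ carry a nonconstant affine function.*

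*(i) If $X$ is simply connected and symmetric, then $\operatorname{Pdim}\mathcal L(M,X)$ is bounded in terms of $\dim M$ and $\dim X$.*

*(ii) If $X$ is simply connected and not symmetric, then $\operatorname{fat}_\gamma\mathcal L(M,X)=\infty$ for every $\gamma>0$.*

*(iii) If $X$ is not simply connected, then $\operatorname{fat}_\gamma\mathcal L(M,X)=\infty$ for some $\gamma>0$.*

Part (ii) is the main result; the other parts use standard methods. For example, give a closed surface a negatively curved metric of nonconstant curvature, as close to hyperbolic as desired. Geodesic regression on its universal cover then has infinite capacity at every margin.

A first-order structure is called *NIP* if each of its definable families of sets has finite VC dimension.

**Corollary 2.** *Let $X$ be the universal cover of a closed manifold of nonpositive sectional curvature. The structure formed by the set $X$, the ordered field $\mathbb R$, and the distance $d:X\times X\to\mathbb R$ is NIP if and only if $X$ is symmetric.*

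The closest earlier rigidity result known to us is due to Rogov [5]. He shows that a closed analytic manifold of nonpositive curvature is locally homogeneous if the metric tensor of its universal cover is definable in an o-minimal structure. Theorem 1 has no definability or analyticity hypothesis, and it uses the capacity of just one function class. VC dimensions of distance balls, including those in the model spaces, are studied in [6]. The link between shattering and entropy used below is well established; see [7] and its references.

## 2 Symmetric targets and closed geodesics

For the lower bounds it suffices to take $M=\mathbb R$. Indeed, given $t_1,\dots,t_m\in\mathbb R$, we can scale and translate a nonconstant affine function $f$ so that it takes all these values. For every geodesic $c$, the map $c\circ f$ is totally geodesic. Hence

$$\operatorname{fat}_\gamma\mathcal L(M,X)\ge\operatorname{fat}_\gamma\mathcal L(\mathbb R,X).\tag{1}$$

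The upper bound also reduces to a Euclidean domain.

**Lemma 3.** *Let $X$ be a symmetric Hadamard manifold and let $\dim M=a$. Then $\operatorname{Pdim}\mathcal L(M,X)$ is at most the pseudodimension of the functions*

$$(u,y)\mapsto d(\exp_x(Au),y)^2,\qquad x\in X,\quad A\in\operatorname{Hom}(\mathbb R^a,T_xX).\tag{2}$$

*Proof.* Let $F_1,\dots,F_l$ be the witnesses for a pseudoshattered sample $(p_i,y_i)$. The map $F=(F_1,\dots,F_l):M\to X^l$ is totally geodesic. Fix $p_0\in M$. By the Ricci identity, the image of $dF_{p_0}$ is invariant under the curvature tensor. Since $X^l$ is symmetric, the exponential of this subspace is a complete totally geodesic submanifold $\Sigma$.

The map $F$ sends geodesics to geodesics, and the image of $dF$ is parallel. The conditions $F(p)\in\Sigma$ and $\operatorname{im}dF_p=T_{F(p)}\Sigma$ therefore propagate along broken geodesics, and hold on all of $M$. Thus $F(p_i)=\exp_{F(p_0)}(dF_{p_0}u_i)$ for some $u_i\in T_{p_0}M$. Reading this identity in each factor shows that (2) pseudoshatters the pairs $(u_i,y_i)$. $\square$

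*Proof of Theorem 1(i).* Let $\mathcal P_k$ be the symmetric space of positive definite $k\times k$ matrices. There

$$\exp_x(V)=x^{1/2}\exp(x^{-1/2}Vx^{-1/2})x^{1/2},\qquad d(x,y)^2=\sum_i\log^2\lambda_i(x^{-1}y),$$

where the $\lambda_i$ are eigenvalues. By orthogonal diagonalization, both maps are definable in the real exponential field $\mathbb R_{\exp}$.

After rescaling, each irreducible factor of $X$ embeds isometrically and totally geodesically in $\mathcal P_k$, with $k$ bounded in terms of $\dim X$ [8, Section 2.6]. We may therefore replace $X$ by a weighted product of $\dim X$ copies of $\mathcal P_k$. The subgraphs of the functions (2) then form one definable family, with the weights among its parameters. The structure $\mathbb R_{\exp}$ is o-minimal [9], so its definable families have finite VC dimension [10]. Lemma 3 completes the proof. $\square$

The next proof is a form of the digit argument in [4].

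*Proof of Theorem 1(iii).* Every nontrivial deck transformation of a closed nonpositively curved manifold translates a geodesic. Hence $X$ has a nonconstant geodesic $c$ of period one. The function $\varphi(t)=d(c(t),c(0))^2$ is continuous, periodic and nonconstant. Choose $r\in\mathbb R$, $\gamma>0$, and closed intervals $I_\pm$ of a common length $\ell\in(0,1)$ such that $\pm(\varphi-r)\ge\gamma$ on $I_\pm$.

Put $t_i=(2/\ell)^i$ and fix signs $\sigma_i$. Multiplication by $t_{i+1}$ takes an interval of length $\ell/t_i$ to one of length two, which contains an integer translate of each of $I_+$ and $I_-$. By induction there is an $s$ with $st_i\in I_{\sigma_i}+\mathbb Z$ for $1\le i\le m$. The geodesics $t\mapsto c(st)$ thus $\gamma$-fat shatter the pairs $(t_i,c(0))$. Now apply (1). $\square$

## 3 Matrix cocycles of finite pseudodimension

In this section a *system* is an invertible measure-preserving map of a standard probability space. Its *Pinsker algebra* $\Pi$ is the invariant $\sigma$-algebra of sets $E$ for which the partition $\{E,E^c\}$ has entropy zero. A *K-system* is one for which $\Pi$ is trivial. Conditioning on $\Pi$ does not change entropy [11, Chapter 18]: for a system $S$ and a finite partition $\alpha$,

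$$h(S,\alpha)=\lim_{n\to\infty}\frac1nH\Big(\bigvee_{j<n}S^{-j}\alpha\ \Big|\ \Pi\Big).\tag{3}$$

A real function of several symmetric matrices is a *congruence invariant* if it is unchanged when every argument $P$ is replaced by $V^\top PV$, for one invertible matrix $V$.

**Theorem 4 (Cocycle rigidity).** *Let $(Z,\mu,T)$ be a K-system. Let $A:Z\to GL_k(\mathbb R)$ be measurable, with $A$ and $A^{-1}$ bounded. Put*

$$A_n(z)=A(T^{n-1}z)\cdots A(z),\qquad P_n=A_n^\top A_n\qquad(n\ge0).$$

*Suppose that the class of sequences*

$$n\mapsto x^\top P_n(z)x,\qquad z\in Z,\quad x\in\mathbb R^k,\tag{4}$$

*has finite pseudodimension. Then, for each $l$, every Borel congruence invariant of $(P_0(z),\dots,P_l(z))$ is constant almost everywhere.*

We will show that these invariants can be recovered from very little information. The next lemma converts such a statement into Pinsker measurability.

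**Lemma 5 (Short descriptions).** *Let $(\Omega,\nu,S)$ be a system and $Y:\Omega\to\mathbb R^a$ a measurable function. Suppose that for every $\varepsilon>0$ there are finite partitions $\xi_n$ and $(\xi_n\vee\Pi)$-measurable functions $Y_{n,j}$ such that*

$$\limsup_{n\to\infty}\frac1nH(\xi_n\mid\Pi)\le\varepsilon,\qquad \max_{0\le j<n}|Y\circ S^j-Y_{n,j}|\to0\ \text{ in measure}.$$

*Then $Y$ is $\Pi$-measurable.*

*Proof.* We may assume $a=1$. Take $r$ with $\nu(Y=r)=0$ and let $\alpha=\{Y>r,\ Y\le r\}$. The measure of the symmetric difference of $\{Y\circ S^j>r\}$ and $\{Y_{n,j}>r\}$ tends to zero uniformly in $j<n$. By Fano's inequality, so does $H(S^{-j}\alpha\mid\xi_n\vee\Pi)$. Therefore

$$H\Big(\bigvee_{j<n}S^{-j}\alpha\ \Big|\ \Pi\Big)\le H(\xi_n\mid\Pi)+o(n).$$

By (3), $h(S,\alpha)\le\varepsilon$ for every $\varepsilon$. Thus $\{Y>r\}\in\Pi$ for a dense set of $r$. $\square$

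*Proof of Theorem 4.* Let $q$ be the pseudodimension of (4). The Sauer–Shelah lemma [12] says that, for any $m$ fixed pairs $(j,r)$, the comparisons $x^\top P_j(z)x>r$ have at most $(m+1)^q$ joint outcomes as $z$ and $x$ vary. This count is useful only at subexponential precision. We therefore treat each Lyapunov exponent separately, and then the angles between the corresponding subspaces.

*Step 1: adapted frames.* A K-system is ergodic. Oseledets' theorem [13, Section 3.4] gives a measurable invariant splitting $\mathbb R^k=\bigoplus_aE_a(z)$ and constants $\lambda_a$ such that $n^{-1}\log|A_n(z)x|\to\lambda_a$, uniformly over unit vectors $x\in E_a(z)$, for almost every $z$.

Let $\Omega$ consist of the pairs $(z,V)$ in which the columns of the matrix $V$ list orthonormal bases of $E_1(z),E_2(z),\dots$ in order. Gram–Schmidt orthogonalization in each summand gives a unique factorization

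$$A(z)V=\widetilde V\,B(z,V),\qquad (Tz,\widetilde V)\in\Omega,$$

where $B$ is block diagonal and upper triangular, with positive diagonal. The matrices $B^{\pm1}$ are bounded. The map $S(z,V)=(Tz,\widetilde V)$ is an invertible skew product acting by homeomorphisms on compact fibers. It therefore preserves a probability measure $\nu$ projecting to $\mu$ [13, Section 1.5]. Let $\Pi$ be the Pinsker algebra of $(\Omega,\nu,S)$.

Put $G=V^\top V$ and $B_n=(B\circ S^{n-1})\cdots B$. The diagonal blocks of $G$ are identity matrices, and

$$H_n:=V^\top P_nV=B_n^\top(G\circ S^n)B_n.\tag{5}$$

Let $L$ be the diagonal matrix equal to $e^{\lambda_a}I$ on block $a$. It commutes with $B$. Set

$$C_n=L^{-n}B_n,\qquad K_n=L^{-n}H_nL^{-n}=C_n^\top(G\circ S^n)C_n.$$

The block diagonal part of $K_n$ is $C_n^\top C_n$.

Fix $\delta>0$. By Oseledets' theorem, the sets

$$\Omega_n=\{\|C_j^{\pm1}\|\le e^{\delta n}\text{ for }0\le j\le n\}$$

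have measure tending to one. On $\Omega_n$, every entry of $K_j$ with $j\le n$ has absolute value at most $e^{2\delta n}$. Let $\mathcal T_n$ be the set of integer multiples of $e^{-3\delta n}$ in $[-5e^{2\delta n},5e^{2\delta n}]$, and put

$$N_n=\big((n+1)|\mathcal T_n|+1\big)^{qk^2}.$$

Then $\log N_n=5qk^2\delta n+o(n)$.

*Step 2: $B$ is $\Pi$-measurable.* Let $x$ range over the standard basis vectors $e_i$ and the sums $e_i+e_{i'}$ with $i<i'$ in one block. Let $\xi_n$ be the partition recording all comparisons

$$x^\top K_jx>r,\qquad 0\le j\le n,\quad r\in\mathcal T_n.$$

For $x$ in block $a$, this comparison reads $(Vx)^\top P_j(z)(Vx)>e^{2\lambda_aj}r$. There are at most $k^2$ vectors $x$, so $\xi_n$ has at most $N_n$ atoms.

By polarization, $\xi_n$ determines symmetric block diagonal matrices $\widehat K_j$ such that, on $\Omega_n$,

$$\|\widehat K_j-C_j^\top C_j\|\le2ke^{-3\delta n},\qquad\text{hence}\qquad C_j^{-\top}\widehat K_jC_j^{-1}=I+O(e^{-\delta n}).$$

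Where $\widehat K_j$ is positive definite, write $\widehat K_j=\widehat C_j^\top\widehat C_j$ with $\widehat C_j$ upper triangular with positive diagonal. Elsewhere put $\widehat C_j=I$. This Cholesky factorization is unique, and it is smooth near the identity. Consequently, for large $n$,

$$\widehat C_j=(I+O(e^{-\delta n}))C_j\quad\text{on }\Omega_n,$$

uniformly in $j\le n$. Now $B\circ S^j=LC_{j+1}C_j^{-1}$ is bounded. Hence the $\xi_n$-measurable matrix $L\widehat C_{j+1}\widehat C_j^{-1}$ approximates it on $\Omega_n$ with error $O(e^{-\delta n})$. Since $\delta$ is arbitrary, Lemma 5 shows that $B$ is $\Pi$-measurable. The same is then true of all $B_j$ and $C_j$.

*Step 3: $G$ is $\Pi$-measurable.* For $i,i'$ in different blocks $a,a'$, let $\xi_n'$ record the comparisons $(K_j)_{ii'}>r$, where $j\le n$ and $r\in\mathcal T_n$. With $x=e_i+e_{i'}$, such a comparison is equivalent to

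$$(Vx)^\top P_j(z)(Vx)>2e^{(\lambda_a+\lambda_{a'})j}r+|B_je_i|^2+|B_je_{i'}|^2.$$

On a level set of $(B_0,\dots,B_n)$, the right-hand sides are fixed numbers. So at most $N_n$ atoms of $\xi_n'$ meet any one level set. By Step 2,

$$H(\xi_n'\mid\Pi)\le H(\xi_n'\mid B_0,\dots,B_n)\le\log N_n.$$

The diagonal blocks of $K_j$ are $\Pi$-measurable, and on $\Omega_n$ the partition $\xi_n'$ determines its other entries to within $e^{-3\delta n}$. Thus $\xi_n'\vee\Pi$ determines $G\circ S^j=C_j^{-\top}K_jC_j^{-1}$ to within $ke^{-\delta n}$ on $\Omega_n$. Lemma 5 applies again.

*Step 4: return to $Z$.* By (5), every $H_j$ is $\Pi$-measurable. A congruence invariant $\Phi$ satisfies $\Phi(P_0,\dots,P_l)=\Phi(H_0,\dots,H_l)$. This function is therefore $\Pi$-measurable, and it depends on $z$ alone. Each partition $\{\Phi>r,\ \Phi\le r\}$ has entropy zero for $S$, and hence for $T$. Since $T$ is a K-system, these partitions are trivial. $\square$

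## 4 Horospheres and a second-order shattering argument

Let $N$ be a closed nonpositively curved manifold of dimension at least two, with universal cover $X$. Write $g_t$ for the geodesic flow on the unit tangent bundles and $c_v$ for the geodesic with initial velocity $v$. A unit vector $v$ is *regular* if $c_v$ has no nonzero parallel Jacobi field orthogonal to it. In this section $N$ has *rank one*, meaning that a regular vector exists.

For $v\in T^1X$ define the Busemann functions

$$b_v^\pm(x)=\lim_{\rho\to\infty}\big(d(x,c_v(\pm\rho))-\rho\big).$$

We use three known facts.

**(a)** The functions $b_v^\pm$ are convex and $C^2$, and their gradient lines are unit-speed geodesics. Their Hessians at the footpoint define positive semidefinite operators $U^\pm(v)$ on $v^\perp$, continuous in $v$. Along $c_v$, the solutions of $J'=-U^+J$ and of $J'=U^-J$ are Jacobi fields, called stable and unstable respectively [14], [15, Chapter IV].

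**(b)** If $u\in T^1X$ is regular and $\zeta_j\to c_u(+\infty)$ in the ideal boundary, then for large $j$ there are geodesics from $c_u(-\infty)$ to $\zeta_j$ whose distance from $c_u(0)$ tends to zero [15, Lemma III.3.1].

**(c)** The measure of maximal entropy $\mu$ on $T^1N$ has full support and gives full measure to the regular vectors [16, 17]. Each $g_\tau$ with $\tau>0$ is a K-system for $\mu$, and the flow is mixing [18].

Put $D=U^++U^-$. For $x\in v^\perp$, let $J_x$ be the stable Jacobi field with $J_x(0)=x$. Define quadratic forms on $v^\perp$ by

$$Q_v(t)[x]=\langle D(g_tv)J_x(t),J_x(t)\rangle .$$

They descend to $N$ and are continuous in $(v,x)$. Let

$$\mathcal Q(N)=\{t\mapsto Q_v(t)[x]:v\in T^1N,\ x\in v^\perp\}.$$

**Lemma 6 (A common horosphere).** *Given $v_1,\dots,v_l\in T^1N$, there are $w_1,\dots,w_l\in T^1X$ with $b^-_{w_1}=\dots=b^-_{w_l}$ whose projections are arbitrarily close to $v_1,\dots,v_l$.*

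*Proof.* Metrize $T^1X$ by $\max_{0\le t\le1}d(c_v(t),c_w(t))$, and fix a regular $u\in T^1X$. By mixing and full support, there are times $T_j>0$ and vectors $u_{ij}\to u$ such that the projection of $g_{T_j}u_{ij}$ tends to $v_i$ as $j\to\infty$. The times $T_j$ do not depend on $i$.

By (b), there are unit vectors $u'_{ij}$ with backward endpoint $c_u(-\infty)$, with the same forward endpoint as $u_{ij}$, and with footpoints tending to $c_u(0)$. They are values of $\nabla b_u^-$, so they converge to $u$. After time shifts tending to zero, their footpoints lie in $\{b_u^-=0\}$.

The distance between forward asymptotic geodesics is nonincreasing. Hence the projection of $g_{T_j}u'_{ij}$ also tends to $v_i$. The backward Busemann function of this vector is $b_u^--T_j$, for every $i$. $\square$

**Proposition 7 (Second-order witnesses).** *For every $\gamma>0$,*

$$\operatorname{fat}_\gamma\mathcal L(\mathbb R,X)\ge\operatorname{Pdim}\mathcal Q(N).$$

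*Proof.* Let $\mathcal Q(N)$ pseudoshatter $t_1,\dots,t_m$, with thresholds $r_i$ and witnesses $(v_\sigma,x_\sigma)$. The finitely many strict inequalities survive small perturbations. By Lemma 6, we may take the $v_\sigma$ in $T^1X$ with a common backward Busemann function $b$.

Fix $\sigma$ and write $b^+=b^+_{v_\sigma}$. Choose a $C^1$ curve in $\{b^+=0\}$, parametrized by $s$, with initial velocity $x_\sigma$. Flow it along $-\nabla b^+$. This gives geodesics $c_{\sigma,s}$ satisfying

$$b^+(c_{\sigma,s}(t))=-t,\qquad \partial_sc_{\sigma,s}(t)\big|_{s=0}=J_{x_\sigma}(t).$$

The $C^2$ function $b+b^+$ and its gradient vanish along $c_{v_\sigma}$, where its Hessian in normal directions is $D$. Taylor's formula gives

$$b(c_{\sigma,s}(t_i))=t_i+\tfrac12s^2Q_{v_\sigma}(t_i)[x_\sigma]+o(s^2).$$

We can therefore fix one small $s>0$ and an $\eta>0$ such that, for all $\sigma$ and $i$,

$$\sigma_i\big(b(c_{\sigma,s}(t_i))-t_i-\tfrac12s^2r_i\big)\ge2\eta .$$

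Write $b=\lim_{\rho\to\infty}(d(\cdot,y_\rho)-\rho)$ and put $a_i=\rho+t_i+\frac12s^2r_i$. For all large $\rho$ we have $a_i>0$ and $\sigma_i(d(c_{\sigma,s}(t_i),y_\rho)-a_i)\ge\eta$. Multiplying by $d(c_{\sigma,s}(t_i),y_\rho)+a_i$ yields

$$\sigma_i\big(d(c_{\sigma,s}(t_i),y_\rho)^2-a_i^2\big)\ge\eta a_i .$$

The right side exceeds $\gamma$ when $\rho$ is large. The pairs $(t_i,y_\rho)$ are then $\gamma$-fat shattered. $\square$

## 5 From finite capacity to parallel curvature

We keep the setting of Section 4 until the proof of Theorem 1(ii). Use a parallel orthonormal frame of the normal bundle along $c_v$. Let $R(t)$ be the matrix of the Jacobi operator $x\mapsto\mathrm{Rm}(x,\dot c_v)\dot c_v$. Then $R'(0)$ represents the *Szabó operator*

$$\mathcal S_vx=(\nabla_v\mathrm{Rm})(x,v)v .$$

Szabó [19] proved that $\nabla\mathrm{Rm}$ vanishes at a point if the eigenvalues of $\mathcal S_v$ are constant on the unit sphere at that point.

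**Lemma 8 (Recovering the Szabó operator).** *For regular $v$, the forms $Q=Q_v(t)$ are positive definite and smooth in $t$, and*

$$-\kappa Q\le Q'<0,\qquad \kappa=\max_{T^1N}\|D\|.\tag{6}$$

*Each coefficient of the characteristic polynomial of $\mathcal S_v$ is a universal rational congruence invariant of $Q(0),Q'(0),\dots,Q^{(4)}(0)$, defined wherever $Q(0)$ and $Q'(0)$ are invertible.*

*Proof.* If $D(v)x=0$, then $U^\pm(v)x=0$. The Jacobi field with initial data $(x,0)$ is then both stable and unstable. Its length is both nonincreasing and nondecreasing. Thus $\langle U^+J,J\rangle=0$ for all $t$, which gives $J'=0$. Regularity forces $x=0$. So $D$ is positive definite along every regular geodesic.

Let $Y$ be the invertible matrix solution of $Y'=-U^+Y$ with $Y(0)=I$. Then $Q=Y^\top DY$. By (a) and the Jacobi equation,

$$(U^+)'=(U^+)^2+R,\qquad (U^-)'=-(U^-)^2-R .$$

These equations give smoothness in $t$, and

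$$Q'=Y^\top\big((U^+)^2-(U^-)^2-U^+D-DU^+\big)Y=-Y^\top D^2Y .$$

This proves (6). Now define

$$\Xi=-Q(Q')^{-1}Q=Y^\top Y,\qquad W=-\tfrac12\,\Xi^{-1}\Xi'=Y^{-1}U^+Y .$$

Every matrix function $\Theta$ satisfies $(Y^{-1}\Theta Y)'=Y^{-1}\Theta'Y+[W,Y^{-1}\Theta Y]$. Taking $\Theta=U^+$ and then $\Theta=R$ gives

$$\Psi:=W'-W^2=Y^{-1}RY,\qquad \Psi'-[W,\Psi]=Y^{-1}R'Y .$$

The last left-hand side is rational in $Q,\dots,Q^{(4)}$, and only $Q$ and $Q'$ need to be inverted. Replacing $Q$ by $V^\top QV$ conjugates it by $V$, which leaves its characteristic polynomial unchanged. $\square$

**Proposition 9 (Rank one).** *If $N$ is closed, nonpositively curved and of rank one, and $\operatorname{Pdim}\mathcal Q(N)<\infty$, then $N$ is locally symmetric.*

*Proof.* For regular $v\in T^1N$, choose a $Q_v(0)$-orthonormal basis of $v^\perp$, measurably in $v$. Fix $\tau>0$. Let $A(v)$ be the matrix of $x\mapsto J_x(\tau)$ in the bases at $v$ and $g_\tau v$. By (6), $A$ and $A^{-1}$ are bounded. For this cocycle over $g_\tau$, the matrix $P_n(v)$ represents $Q_v(n\tau)$. The sequences (4) are thus restrictions of members of $\mathcal Q(N)$.

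By (c) and Theorem 4, every Borel congruence invariant of

$$Q_v(0),\ Q_v(\tau),\ \dots,\ Q_v(4\tau)$$

is constant $\mu$-almost everywhere.

Let $\chi(v)$ be a coefficient of the characteristic polynomial of $\mathcal S_v$. In the formula of Lemma 8, replace each derivative by the forward difference quotient of the same order with step $\tau$. Use the value zero where a required inverse does not exist. The resulting function $\chi_\tau$ is such an invariant, so it is almost everywhere constant.

At every regular vector, $\chi_{1/j}(v)\to\chi(v)$. Hence $\chi$ is almost everywhere constant. It is continuous and $\mu$ has full support, so it is constant on $T^1N$. Szabó's theorem gives $\nabla\mathrm{Rm}=0$. $\square$

To remove the rank assumption we use the following structure theorem. *Every irreducible de Rham factor of the universal cover of a closed nonpositively curved manifold is either symmetric or the universal cover of a closed rank one manifold.* It combines the rank rigidity theorem of Ballmann and Burns–Spatzier [20, 21] with Eberlein's splitting theorems for lattices [22, 23, 24].

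*Proof of Theorem 1(ii).* Since $X$ is not symmetric, one of its irreducible de Rham factors $X_1$ is not symmetric. It has dimension at least two, and it covers a closed rank one manifold $N_1$ that is not locally symmetric. Proposition 9 gives $\operatorname{Pdim}\mathcal Q(N_1)=\infty$. Proposition 7 then gives $\operatorname{fat}_\gamma\mathcal L(\mathbb R,X_1)=\infty$ for every $\gamma$. The inclusion of $X_1$ as a slice of $X$ preserves geodesics and distances. The assertion follows from (1). $\square$

*Proof of Corollary 2.* If $X$ is symmetric, the proof of Theorem 1(i) realizes it as the exponential of a linear subspace in a product of spaces $\mathcal P_k$. Then $X$ and $d$ are definable in $\mathbb R_{\exp}$, which is NIP.

Conversely, let $c:[0,1]\to X$ be the geodesic from $x_0$ to $x_1$. The inequality $d(c(t),y)^2>r$ is equivalent to

$$\exists x\ \big[d(x_0,x)=t\,d(x_0,x_1),\ \ d(x,x_1)=(1-t)\,d(x_0,x_1),\ \ d(x,y)^2>r\big].\tag{7}$$

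If the structure is NIP, then $\mathcal L((0,1),X)$ has finite pseudodimension. By Theorem 1, $X$ is symmetric. $\square$

## 6 Verification and limits

No step depends on machine computation. The signs in Lemma 8 can be checked in the hyperbolic plane. There $U^\pm=1$ and $Q=2e^{-2t}$, and the formulas return $\Xi=e^{-2t}$, $W=1$ and $\Psi=-1$. The quoted results from ergodic theory, model theory and nonpositive curvature are used as stated. The contributions here are Theorem 4, Proposition 7, and the classification derived from them.

The compact quotient cannot be omitted, even for homogeneous targets. Damek–Ricci spaces are homogeneous Hadamard manifolds, and infinitely many of them are not symmetric. In their standard coordinates $\cosh^2(d/2)$ is semialgebraic; see [25, Chapter 4]. Their distance is therefore definable in $\mathbb R_{\exp}$, and (7) shows that geodesic regression on them has finite pseudodimension.

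The bound in Theorem 1(i) is not explicit. In part (ii) the response point $y_\rho$ moves to infinity as the margin grows, so nothing is asserted about learning rates for data in a fixed compact set. Theorem 1 does not treat targets with positive curvature somewhere, or quotients that only have finite volume. Its lower bounds require a nonconstant affine function on the domain.
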